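# On the Hardest Prior for Uniformity Testing with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state machine reads an unlimited stream of independent samples from a distribution $p$ over $[n]$, and must decide whether $p$ is uniform or $\varepsilon$-far from uniform in total variation. Berg, Ordentlich and Shayevitz showed that this takes $\Omega(n)$ states in the worst case, but only $O(1/\varepsilon)$ states when the alternative is drawn from the Paninski prior. We ask whether *any* prior is hard, and determine the cost of the hardest one up to constant factors. At constant error probability, randomized machines need $\Theta\big(\frac{\log\min\{n,1/\varepsilon\}}{\varepsilon}\big)$ states. For deterministic machines there is an additional term $\frac{\log n}{\varepsilon\log(\varepsilon^{-1}\log n)}$. For constant $\varepsilon$ the hardest prior therefore costs $\Theta(1)$ randomized states and $\Theta(\log n/\log\log n)$ deterministic states. The two terms are attained by explicit priors: a Paninski mixture with Cauchy-tailed amplitudes, and a normalized vector of positive stable variables.

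## 1 Introduction

Uniformity testing is a basic problem in distribution testing, and its sample complexity is known to be $\Theta(\sqrt n/\varepsilon^2)$. The lower bound, due to Paninski (2008), follows the usual recipe of minimax statistics: place a prior on the alternatives, and show that even a tester who knows the prior must fail. When the resource is the number of samples, the minimax theorem guarantees that this recipe loses nothing.

When the resource is memory there is no such guarantee. A random choice among $S$-state machines is not itself an $S$-state machine, since the choice has to be remembered. In this paper we find out how much a prior can prove in this setting.

We first define the problem. Let $X_1,X_2,\ldots$ be i.i.d. samples from $p$, let $u$ be the uniform distribution over $[n]$, and let $\Theta=\{p:d_{\mathsf{TV}}(p,u)>\varepsilon\}$. The hypotheses are $\mathcal H_0:p=u$ and $\mathcal H_1:p\in\Theta$. A *randomized $S$-state machine* consists of stochastic $S\times S$ matrices $A_1,\ldots,A_n$, an initial state $s_0$, and a set $\mathcal A$ of states that decide $\mathcal H_0$. Its state evolves by
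$$M_0=s_0,\qquad M_t\sim A_{X_t}(M_{t-1},\cdot).$$
The machine is *deterministic* if all matrix entries are $0$ or $1$. Its asymptotic acceptance probability is
$$a(p)=\lim_{t\to\infty}\frac1t\sum_{k=1}^t\Pr(M_k\in\mathcal A).$$
We say that the machine *solves* a prior $\mu$ on $\Theta$ if
$$a(u)\ge1-\delta\qquad\text{and}\qquad\mathbb E_{p\sim\mu}\,a(p)\le\delta .$$
The *Bayesian memory complexity* $S_{\rm rand}(n,\varepsilon,\delta)$ is the least $S$ such that every prior on $\Theta$ is solved by some randomized machine with at most $S$ states. We define $S_{\rm det}(n,\varepsilon,\delta)$ in the same way for deterministic machines.

Requiring one machine to solve all priors gives the minimax memory complexity. For constant $\delta$, Berg et al. (2022) placed it between $\Omega(n+1/\varepsilon)$, even for randomized machines, and $O(n\log n/\varepsilon)$. They also observed that $O(1/\varepsilon)$ states solve the Paninski prior, and their $\Omega(n)$ bound uses an alternative tailored to the machine. This leaves the Bayesian complexities anywhere between $1/\varepsilon$ and $n\log n/\varepsilon$. To our knowledge, they have not been studied.

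Our main results determine both. Throughout, $n\ge2$, $0<\varepsilon\le1/4$ and $0<\delta\le1/3$, and all implied constants are absolute. Put
$$\Phi=\frac{\log\min\{n,1/\varepsilon\}}{\varepsilon},\qquad \Psi=\frac{\log n}{\varepsilon\log(\varepsilon^{-1}\log n)} .$$

**Theorem 1.**
$$S_{\rm rand}=O\Big(\Phi\log\frac1\delta\Big),\qquad S_{\rm det}=O\Big((\Phi+\Psi)\log\frac1\delta\Big).$$

The proof draws a machine from a distribution that does not depend on the prior. The bounds therefore also hold against every fixed alternative if the transition table may be chosen at random in advance.

**Theorem 2.** *If $\delta\ge n^{-2}$, then*
$$S_{\rm rand}=\Omega\Big(\Phi\log\frac1\delta\Big),\qquad S_{\rm det}=\Omega\Big((\Phi+\Psi)\log\frac1\delta\Big).$$

For constant $\varepsilon$ and $\delta$, every prior is thus solved by a randomized machine with $O(1)$ states, although the worst case needs $\Omega(n)$. The failure of the Paninski prior to capture the alphabet size is shared by all priors. Still, the Paninski prior is not the hardest one: it falls short by a factor of order $\log\min\{n,1/\varepsilon\}$. Against deterministic machines a prior can force unbounded growth in $n$, and the largest possible growth is $\log n/\log\log n$.

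## 2 Related work

Hellman and Cover (1970) found the optimal error of a randomized $S$-state machine for two simple hypotheses. Lakshmanan and Chandrasekaran (1979) considered composite hypotheses. Managoli and Prabhakaran (2026) recently showed that for convex sets of distributions, even with an adaptive adversary, the error exponent is that of the hardest pair. Our set $\Theta$ is not convex, and its convex hull contains $u$. The advantage of randomization for simple hypotheses was studied by Hellman and Cover (1971) and Berg et al. (2020). For a survey of the area, see Berg et al. (2024).

Our machines generalize the $\mathsf{RUNS}$ machine of Berg et al. (2021). Comparisons between pairs of symbols are used by Berg et al. (2022), and appear earlier in testing with conditional samples (Canonne et al., 2015; see also Chakraborty et al., 2013). The pair tester of Canonne et al. takes one symbol of each pair from the sample, and a machine with few states cannot store such a symbol. Dividing a budget among scales is an idea of Levin (1987).

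For the lower bounds we use the Markov chain tree theorem, which Leighton and Rivest (1986) applied to finite-memory estimation. We also use a perturbation bound for stationary distributions (Lemma 7), related to those of Cho and Meyer (2000) and Thiede et al. (2015). Its proof combines two known ideas: comparing a non-reversible chain with its symmetrization (see Gaudillière and Landim, 2014), and the resistance identity of Foster (1949). Stable laws are familiar from sketching (Indyk, 2006), where the algorithm uses them. Here they are used by the prior.

## 3 Preliminaries

### 3.1 Notations

Logarithms are natural, and $\Delta=\min\{n,1/\varepsilon\}$. For a vector $w$ and a set $B$ we write $w(B)=\sum_{i\in B}w_i$. For $w\in(0,\infty)^n$ we write $a(w)=a(w/\|w\|_1)$. Given $p$, we set $x_i=np_i$, so that
$$d_{\mathsf{TV}}(p,u)=\frac1n\sum_i(1-x_i)_+ .\tag{1}$$

### 3.2 Reduction to irreducible chains

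Our lower bounds involve only distributions of full support. The states reachable from $s_0$ are the same for all of these, and we discard the other states. For $w\in(0,\infty)^n$ and $\lambda>0$, consider the continuous-time chain with rates
$$Q_{st}(w,\lambda)=\sum_iw_iA_i(s,t)+\lambda\mathbb 1\{t=s_0\},\qquad s\ne t .$$
This is the machine with restarts at rate $\lambda$, and it is irreducible. Its stationary probability of $\mathcal A$ is
$$a_\lambda(w)=(1-\theta)\sum_{k\ge0}\theta^k\Pr(M_k\in\mathcal A),\qquad\theta=\frac{\|w\|_1}{\|w\|_1+\lambda}.$$
Cesàro convergence implies Abel convergence, so $a_\lambda(w)\to a(w)$ as $\lambda\to0$. By bounded convergence, this limit commutes with expectations over $w$.

We use the *Markov chain tree theorem* in the following form. Let an irreducible chain be given by a directed multigraph with positive rates on its edges. Draw a rooted spanning tree, with all edges directed toward the root, with probability proportional to the product of its rates. Then the root has the stationary distribution.

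## 4 Upper Bound

As a warm-up, note that racing a run of $m$ copies of $i$ against a run of $m$ copies of $j$ takes $O(m)$ states and measures $(p_i/p_j)^m$. If a $1/k$ fraction of the symbols have a relative deficit $k\varepsilon$, we need about $k$ random pairs, each with $m\approx1/(k\varepsilon)$. Serving all $k$ at once leads to a harmonic sum, which is the source of $\Phi$.

Pairs miss the alternatives that lower almost all symbols equally and put the excess on a few. To catch these, we must compare $p_i^m$ with the number $n^{-m}$. A randomized machine can toss a coin with that bias. A deterministic machine has to build the coin out of the samples, which is the source of $\Psi$. The following definition covers all these comparisons.

**Definition 3.** A *probe* consists of two lists $B_1,\ldots,B_k$ and $B'_1,\ldots,B'_l$ of nonempty subsets of $[n]$, with $k\ge1$, $l\ge0$ and repetitions allowed. Its *value* at $p$ is
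$$\rho(p)=\prod_{i=1}^k\frac{p(B_i)}{u(B_i)}\Big/\prod_{j=1}^l\frac{p(B'_j)}{u(B'_j)},$$
taken to be $0$ if the numerator vanishes, and $\infty$ if only the denominator does. Its *length* is $k+l$, and its *imbalance* is $\big|\sum_i\log u(B_i)-\sum_j\log u(B_j')\big|$.

**Lemma 4.** *Suppose that a random probe has length at most $\ell$ and imbalance at most $b$, and that $\Pr(\rho(p)\le1/e)\ge1/100$ for every $p\in\Theta$. Then $S_{\rm rand}=O(\ell\log\frac1\delta)$ and $S_{\rm det}=O((\ell+b)\log\frac1\delta)$.*

**Proof.** For now, allow states that toss a fair coin. A *mini-chain* is a machine with an entry state and two exits, success and failure. Running mini-chains in series, and failing at the first failure, multiplies their success probabilities.

Given mini-chains $G,H$ with success probabilities $g,h$, define $\mathsf{RACE}(G,H)$ as follows. It runs $G$ and $H$ alternately, succeeds as soon as $G$ succeeds, and fails as soon as $H$ succeeds. Its size is the sum of the two sizes. Reaching round $k+1$ requires $k$ failures of each mini-chain, so summing over rounds gives
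$$\Pr(\text{success})\le g/h,\qquad\Pr(\text{failure})\le h/g .\tag{2}$$
If $g=0$, the race never succeeds. Under $u$, all the races below exit almost surely.

Fix a probe. A single state can check whether the next sample lies in a given set. Let $G$ perform these checks in series along the first list, ten times over, and let $H$ do the same along the second list. Append $O(b+1)$ coin tosses in series to one of them, so that
$$1/2000<h(u)/g(u)\le1/1000.$$
By (2), the race succeeds with probability at least $0.999$ under $u$, and at most $2000\rho(p)^{10}$ under $p$. Since $2000e^{-10}<0.1$, for $p\in\Theta$ its success probability, averaged over the probe, is at most $0.991$.

Draw $T$ independent probes, and let $G^*$ be the series of their races. Let $H^*$ be a series of $O(T)$ coin tosses with success probability in $(0.995^T/2,\,0.995^T]$. The machine runs $\mathsf{RACE}(G^*,H^*)$ with both exits absorbing, and only the success exit decides $\mathcal H_0$. By (2), for every choice of the probes,
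$$1-a(u)\le(0.995/0.999)^T.$$
By (2) and independence, for every $p\in\Theta$,
$$\mathbb E_{\rm probes}\,a(p)\le2\,(0.991/0.995)^T .$$
Both bounds are at most $\delta$ for some $T=O(\log\frac1\delta)$. Averaging over $p\sim\mu$ shows that some choice of the probes solves $\mu$.

A randomized machine replaces each series of tosses by one state, which gives the first claim. A deterministic machine replaces each toss by the three-state procedure of von Neumann (1951). It reads pairs of samples until exactly one sample of the pair equals $1$, and reports its position. This is a fair coin when $0<p_1<1$. Otherwise the machine stays forever outside $\mathcal A$, which can only lower $a(p)$. ∎

### 4.1 Proof of Theorem 1 for randomized machines

Call a symbol $i$ *light* if $x_i\le1-\varepsilon/2$. Let $K=\lceil4\Delta\rceil$, $m_k=\lceil4/(k\varepsilon)\rceil$ and $m=\lceil8/\varepsilon\rceil$. With $I,I_k,J_k$ independent and uniform on $[n]$, define probes made of singletons by
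$$\rho_1=\prod_{k=1}^K\Big(\frac{x_{I_k}}{x_{J_k}}\Big)^{m_k},\qquad\rho_2=x_I^m .$$
The first has imbalance $0$ and length $2\sum_km_k\le2K+\frac8\varepsilon(1+\log K)=O(\Phi)$. The second has length $m=O(\Phi)$ and imbalance $m\log n$.

If at least half of the symbols are light, then $\rho_2\le e^{-4}$ with probability at least $1/2$. The next lemma treats the other case.

**Lemma 5.** *If $p\in\Theta$ and fewer than half of the symbols are light, then $\Pr(\rho_1\le1/e)\ge1/12$.*

**Proof.** By (1), the numbers $(1-\varepsilon/2-x_i)_+$ have average at least $\varepsilon/2$. Scale them down to numbers $z_i$ with average exactly $\varepsilon/2$. Then $z_i\le\min\{1,n\varepsilon\}$, so $4z_i/\varepsilon\le K$.

Call the $k$th pair *good* if $J_k$ is not light and $z_{I_k}\ge k\varepsilon/4$. These events are independent, and their probabilities sum to at least
$$\tfrac12\,\mathbb E\lfloor4z_I/\varepsilon\rfloor\ge\tfrac12(2-1)=\tfrac12 .$$
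Hence some pair is good with probability at least $1-e^{-1/2}>1/3$. A good pair has $x_{I_k}/x_{J_k}\le1-k\varepsilon/4$, so its factor in $\rho_1$ is at most $1/e$.

Now swap each pair independently with probability $1/2$, which preserves the law of the probe. Condition on the original pairs, and suppose that one of them is good. If some chosen symbol has $x_i=0$, it lands in the numerator with probability at least $1/2$, and then $\rho_1=0$. Otherwise, the good pair is left unswapped with probability $1/2$. Independently, by symmetry, the other factors have product at most $1$ with probability at least $1/2$. ∎

A fair choice between $\rho_1$ and $\rho_2$ thus satisfies Lemma 4 with $\ell=O(\Phi)$. This proves the bound on $S_{\rm rand}$.

### 4.2 Proof of Theorem 1 for deterministic machines

We must avoid paying for the imbalance of $\rho_2$. The idea is that seeing $R$ equal blocks of the alphabet in a prescribed order takes $R$ states and has probability $R^{-R}$ under $u$. This probability is insensitive to first-order changes in $p$, because the block masses sum to one.

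Let $R$ be the least positive integer with $R\log R\ge m\log n$. Then $2\le R\le2m\log n$ and $R=O(\Psi)$. If $R^2>n$, then $\sqrt n=O(\varepsilon^{-1}\log n)$, so $\log n=O(\log\Delta)$. In that case $\rho_2$ has imbalance $O(\Phi)$, and the random probe of Section 4.1 suffices.

Assume therefore that $R^2\le n$. Partition $[n]$ into blocks $B_1,\ldots,B_R$ whose sizes differ by at most one. Then
$$|u(B_j)-1/R|\le1/R^2,\qquad 1/(2R)\le u(B_j)\le2/R .\tag{3}$$
Put $y_j=p(B_j)/u(B_j)$. With $I'_k,J'_k$ independent and uniform on $[R]$, define
$$\rho_3=\frac{x_I^m}{\prod_{j=1}^Ry_j},\qquad\rho_4=\prod_{k=1}^R\frac{y_{I'_k}}{y_{J'_k}} .$$
Minimality of $R$ gives $0\le R\log R-m\log n\le1+\log R$. Together with (3), this shows that both probes have imbalance $O(R)$. Their lengths are $O(m+R)$. We prove the following lemma in Appendix A.

**Lemma 6.** *If $\prod_jy_j<e^{-3}$, then $\Pr(\rho_4\le1/e)\ge1/28$.*

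Let $p\in\Theta$. If neither Lemma 5 nor Lemma 6 applies, then at least half of the symbols are light and $\prod_jy_j\ge e^{-3}$. In that case $\rho_3\le e^{-4}e^3=1/e$ with probability at least $1/2$. So a uniform choice among $\rho_1,\rho_3,\rho_4$ has value at most $1/e$ with probability at least $1/84$. Lemma 4 applies with $\ell+b=O(\Phi+\Psi)$, and Theorem 1 follows. ∎

These machines wait for very rare events, and we make no attempt to bound the number of samples they use.

## 5 Lower Bound

In this section we prove Theorem 2, using one prior for $\Phi$ and another for $\Psi$. In each case we construct a random $p$ with $\Pr(p\notin\Theta)\le\delta/3$, and take $\mu$ to be its law conditioned on $\Theta$. A machine that solves $\mu$ then satisfies
$$a(u)\ge2/3,\qquad\mathbb E\,a(p)\le4\delta/3,\tag{4}$$
where the expectation is unconditioned. In particular,
$$\mathbb E\,a(p)\le2\delta\,a(u)\le\delta^{1/3}a(u).\tag{5}$$

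Both proofs rely on the fact that an $S$-state chain has a total sensitivity of $O(S)$ to divide among its $S^2$ transitions.

**Lemma 7.** *Let $Q$ be the rates of an irreducible chain on $S$ states, with stationary distribution $\pi$. There are numbers $r_{st}\ge0$, $s\neq t$, with $\sum r_{st}Q_{st}\le2S$, such that the following holds. For a perturbation $D$, put $\kappa=\sum r_{st}|D_{st}|$, and let $\pi^\pm$ be the stationary distribution of $Q\pm D$. Then for every set $\mathcal A$,*
$$\pi^+(\mathcal A)\ge\big(1-\min\{1,2\kappa\}\big)\,\pi(\mathcal A),\tag{6}$$
$$\tfrac12\big(\pi^+(\mathcal A)+\pi^-(\mathcal A)\big)\ge\big(1-\min\{1,4\kappa^2\}\big)\,\pi(\mathcal A),\tag{7}$$
*whenever the perturbed rates involved define irreducible chains.*

**Proof.** Let $F_{st}=\pi_sQ_{st}$, and let $\chi_{st}=e_t-e_s$ be a difference of standard basis vectors. Define
$$(Lv)(t)=\sum_{s\ne t}F_{st}\big(v(t)-v(s)\big).$$
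The flow $F$ into each state equals the flow out of it, so also $Lv=-\sum_{s\ne t}v(s)F_{st}\chi_{st}$. Averaging the two expressions gives
$$v^\top Lv=v^\top Uv,\qquad U=\tfrac12\sum_{s\ne t}F_{st}\chi_{st}\chi_{st}^\top .$$
By irreducibility, the kernel of both $L$ and $U$ is the space of constant vectors, and the range of both is its orthogonal complement. Let $v_{st}$ be the unique solution of $Lv=\chi_{st}$ with $\pi^\top v=0$.

We claim that $v=v_{st}$ is maximal at $t$. At a maximizer $s'\ne t$ we have $(Lv)(s')\le0$, while every term of $(Lv)(s')$ is nonnegative. Hence all in-neighbors of $s'$ are maximizers. Following a path from $t$ to $s'$ backwards proves the claim. In the same way, $v$ is minimal at $s$. Since $\pi^\top v=0$,
$$\|v\|_\infty\le v(t)-v(s)=\chi_{st}^\top v=v^\top Uv .$$
Let $U^\dagger$ be the pseudoinverse of $U$. By Cauchy–Schwarz, $(\chi_{st}^\top v)^2\le(\chi_{st}^\top U^\dagger\chi_{st})(v^\top Uv)$, and therefore $\|v_{st}\|_\infty\le\chi_{st}^\top U^\dagger\chi_{st}$. Set $r_{st}=\pi_s\chi_{st}^\top U^\dagger\chi_{st}$. Then
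$$\sum r_{st}Q_{st}=2\operatorname{tr}(UU^\dagger)=2(S-1).$$

Both inequalities are trivial for $\kappa\ge1/2$, so assume $\kappa<1/2$. Let $\phi(s)=\pi^+_s/\pi_s$. The stationary equations of $Q+D$ read $L\phi=\sum\phi(s)\pi_sD_{st}\chi_{st}$. As $\pi^\top(\phi-\mathbf 1)=0$, we get
$$\phi-\mathbf 1=\sum_{s\ne t}\phi(s)\,\pi_sD_{st}v_{st}.$$
Thus $\|\phi-\mathbf 1\|_\infty\le\kappa\|\phi\|_\infty$, which gives $\|\phi-\mathbf 1\|_\infty\le2\kappa$ and proves (6). Substituting this bound back,
$$\Big\|\phi-\mathbf 1-\sum_{s\ne t}\pi_sD_{st}v_{st}\Big\|_\infty\le2\kappa^2 .$$
The sum is linear in $D$, so it cancels when we average over $\pm D$. This proves (7). ∎

### 5.1 Proof of the $\Omega(\Phi\log\frac1\delta)$ bound for randomized machines

Group the symbols into $\lfloor n/2\rfloor$ pairs $(2j-1,2j)$. A leftover symbol always keeps probability $1/n$.

Suppose first that $\Delta$ is bounded by an absolute constant, so that $\Phi=O(1/\varepsilon)$. Here the bound is that of Hellman and Cover. Give every pair the probabilities $(1\pm3.5\varepsilon)/n$. Then $p\in\Theta$, because $\lfloor n/2\rfloor\ge n/3$. Every rate changes by a factor between $1-3.5\varepsilon$ and $1+3.5\varepsilon$, so the tree theorem gives $a(p)\ge e^{-O(\varepsilon S)}a(u)$. The claim follows from (5).

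From now on $\Delta$ is large. Put $K=\sqrt\Delta$, $\gamma=16\varepsilon/\log K$ and $N=\lfloor n/4\rfloor\ge n/8$. Let
$$Y=\sigma\gamma\min\{1/\xi,K\},$$
where $\sigma$ is a uniform sign and $\xi$ is independent and uniform on $(0,1)$. Then $|Y|\le16\sqrt\varepsilon/\log K\le1/2$ and $\mathbb E|Y|=\gamma(1+\log K)\ge16\varepsilon$. Moreover, for every $c\ge0$,
$$\mathbb E\min\{1,c^2Y^2\}\le\int_0^\infty\min\{1,c^2\gamma^2/\xi^2\}\,d\xi=2c\gamma .\tag{8}$$
The factor $\log K$ appears in the mean of $|Y|$ but not in (8), and this is what makes the prior hard.

**The prior.** Start from $u$ and repeat the following step $N$ times. Choose an unused pair uniformly, draw a fresh copy of $Y$, and give the pair the probabilities $(1-Y)/n$ and $(1+Y)/n$.

The final distance from $u$ is $\frac1n\sum_{k\le N}|Y_k|$, whose mean is at least $2\varepsilon$. The variables $|Y_k|/(\gamma K)$ lie in $[0,1]$, and their sum has mean at least $N/K\ge\sqrt n/8$. The Chernoff bound gives $\Pr(p\notin\Theta)\le e^{-\sqrt n/64}\le\delta/3$.

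**The effect of one step.** Condition on the past, and let $q$ be the current distribution. Apply Lemma 7 to $Q(q,\lambda)$. For each unused pair $j$, put
$$c_j=\frac1n\sum_{s\ne t}r_{st}\big(A_{2j-1}(s,t)+A_{2j}(s,t)\big).$$
Unused symbols have probability $1/n$ under $q$, so $\sum_jc_j\le2S$. At least $N$ pairs are unused, so the average of the $c_j$ is at most $2S/N$.

Perturbing pair $j$ adds $D=\frac Yn(A_{2j}-A_{2j-1})$ to the rates, and this has $\kappa\le c_j|Y|$. We average over the sign using (7), then over $|Y|$ using (8), and finally over $j$. The next distribution $q'$ satisfies
$$\mathbb E\,a_\lambda(q')\ge\Big(1-\frac{8\gamma S}N\Big)a_\lambda(q).$$

If $16\gamma S\le N$, we iterate $N$ times and let $\lambda\to0$, obtaining $\mathbb E\,a(p)\ge e^{-16\gamma S}a(u)$. By (5), $16\gamma S\ge\frac13\log\frac1\delta$. If $16\gamma S>N$, the same conclusion holds because $N\ge2\log n\ge\log\frac1\delta$. Since $1/\gamma=\Phi/32$, the bound follows. ∎

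### 5.2 Proof of the $\Omega(\Psi\log\frac1\delta)$ bound for deterministic machines

If $n$ is bounded or $\varepsilon<n^{-1/50}$, then $\Psi=O(1/\varepsilon)$ and Section 5.1 suffices. We therefore assume that $n$ is large and $\varepsilon\ge n^{-1/50}$.

For $0<\alpha<1$ there is a positive random variable $Z$ with $\mathbb Ee^{-sZ}=e^{-s^\alpha}$ for all $s\ge0$ (Feller, 1971, Section XIII.6). We call it *$\alpha$-stable*. For independent copies $Z_i$, comparing Laplace transforms gives
$$\sum_{i\in B}w_i^{1/\alpha}Z_i\ \overset{d}=\ w(B)^{1/\alpha}Z .\tag{9}$$
A deterministic machine sees $w$ only through the weights of sets. By (9), replacing $w_i$ by $w_i^{1/\alpha}Z_i$ raises all these weights to the same power, up to a noise factor. When $\alpha$ is close to $1$, a small machine notices neither the power nor the noise. The tail estimates we need are proved in Appendix B.

**Lemma 8.** *Let $Z$ be $\alpha$-stable, where $\alpha=1-\eta$ and $0<\eta\le1/3$. Then:*

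*(a) $\Pr(|Z-z^\eta|>z)\le10\eta z^{-\alpha}$ for all $z>0$.*

*(b) $\Pr(Z\le1-z)\le\exp\big(-\frac z2e^{z/(2\eta)}\big)$ for $0<z<1$.*

*(c) $\Pr(|Z-1|>2\eta^{-4})\le10\eta^3$, and $\mathbb E\min\{|Z-1|,2\eta^{-4}\}=O(\eta\log\frac1\eta)$.*

**Lemma 9.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\alpha=1-\eta$ with $0<\eta\le1/3$, and consider a deterministic machine with $S\le c/(\eta\log\frac1\eta)$ states. Let $w\in(0,\infty)^n$, and put $w'_i=w_i^{1/\alpha}Z_i$ with independent $\alpha$-stable $Z_i$. Then*
$$\mathbb E\,a(w')\ge0.9\,a(w)^{1/\alpha}.$$

**Proof.** For $s\neq t$, let $B_{st}$ be the set of symbols that move $s$ to $t$. Represent $Q(w,\lambda)$ by a multigraph with an edge of rate $w(B_{st})$ for each nonempty $B_{st}$, and with separate restart edges of rate $\lambda$. Let $\tilde Q$ be the chain obtained by raising the rate of every edge to the power $1/\alpha=1+\beta$, and let $\tilde\pi$ be its stationary distribution. Note that $\beta\le2\eta$ and $S\le c/\eta$.

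We first bound the effect of the power. Let $\nu$ be the tree distribution of the original multigraph, and let $\mathcal T$ be the set of trees rooted in $\mathcal A$. Each state has at most $S$ outgoing edges, so $|\mathcal T|\le S^S$. By the tree theorem and convexity,
$$\tilde\pi(\mathcal A)=\frac{\sum_{\tau\in\mathcal T}\nu(\tau)^{1+\beta}}{\sum_\tau\nu(\tau)^{1+\beta}}\ge\sum_{\tau\in\mathcal T}\nu(\tau)^{1+\beta}\ge S^{-\beta S}\nu(\mathcal T)^{1+\beta}\ge e^{-2c}a_\lambda(w)^{1/\alpha}.$$

We next bound the effect of the noise. By (9), $Q(w',\lambda^{1/\alpha})=\tilde Q+D$, where $D_{st}=0$ if $B_{st}$ is empty, and otherwise
$$D_{st}=w(B_{st})^{1/\alpha}(Z_{st}-1)$$
with $Z_{st}$ $\alpha$-stable. The $Z_{st}$ may be dependent. Applying Lemma 7 to the nonrandom chain $\tilde Q$, we have $\kappa\le\sum r_{st}\tilde Q_{st}|Z_{st}-1|$. Lemma 8(c) and a union bound over the at most $S^2$ edges give
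$$\mathbb E\min\{1,2\kappa\}\le10S^2\eta^3+O\Big(S\eta\log\frac1\eta\Big)=O(c).$$
Hence (6) yields
$$\mathbb E\,a_{\lambda^{1/\alpha}}(w')\ge(1-O(c))\,e^{-2c}\,a_\lambda(w)^{1/\alpha}.$$
Choose $c$ small and let $\lambda\to0$. ∎

**The prior.** Put $\bar\eta=7\varepsilon/\log n\le0.1$ and $\bar\alpha=1-\bar\eta$. Let $p_i=Z_i/\sum_jZ_j$, where the $Z_i$ are independent and $\bar\alpha$-stable. By (9), $Z_0=n^{-1/\bar\alpha}\sum_jZ_j$ is also $\bar\alpha$-stable, and
$$x_i=n^{1-1/\bar\alpha}Z_i/Z_0\le e^{-7\varepsilon}Z_i/Z_0 .$$
Lemma 8(a) with $z=\varepsilon$ gives $\Pr(Z_i>1+\varepsilon)\le70/\log n\le1/4$. By Hoeffding's inequality, at least half of $Z_1,\ldots,Z_n$ are at most $1+\varepsilon$, except with probability $e^{-n/8}$. By Lemma 8(b), $Z_0>1-\varepsilon$ except with probability
$$\exp(-\varepsilon n^{1/14}/2)\le\exp(-n^{1/20}/2).$$
When both events hold, at least half of the symbols have
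$$x_i\le e^{-7\varepsilon}\,\frac{1+\varepsilon}{1-\varepsilon}\le e^{-4\varepsilon}<1-2\varepsilon,$$
so $p\in\Theta$ by (1). Thus $\Pr(p\notin\Theta)\le\delta/3$.

**Conclusion.** Let $T=\lceil\log\frac1\delta\rceil\le2\log\frac1\delta$, and put $\alpha=\bar\alpha^{1/T}$ and $\eta=1-\alpha=\Theta(\bar\eta/T)$. Start from the all-ones vector and apply the map $w\mapsto w'$ of Lemma 9 a total of $T$ times, with fresh variables each time. Since $\mathbb Ee^{-sw'_i}=\mathbb Ee^{-s^\alpha w_i}$, the final coordinates are independent and $\bar\alpha$-stable. After normalization, the final vector therefore has the law of $p$.

Suppose that a deterministic machine with $S\le c/(\eta\log\frac1\eta)$ states satisfies (4). Applying Lemma 9 and Jensen's inequality at each step gives
$$\mathbb E\,a(p)\ge\big(0.9^T\,a(u)\big)^{1/\bar\alpha}.$$
Now $0.9^T\ge\delta^{0.22}$, $a(u)\ge2/3\ge\delta^{0.38}$ and $\bar\alpha\ge0.9$. Hence
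$$\mathbb E\,a(p)\ge\delta^{2/3}\ge3^{1/3}\delta>4\delta/3,$$
which contradicts (4). So $S>c/(\eta\log\frac1\eta)$.

Finally, $1/\eta=\Theta(T\varepsilon^{-1}\log n)$ and $T\le4\log n$, so $\log\frac1\eta=O(\log(\varepsilon^{-1}\log n))$. This gives $S=\Omega(\Psi\log\frac1\delta)$. Together with Section 5.1, which also applies to deterministic machines, this proves Theorem 2. ∎

## Appendix A. Proof of Lemma 6

If some $y_j=0$, then $j$ occurs among the $I'_k$ with probability at least $1-1/e$, and then $\rho_4=0$. Otherwise, let $\bar y$ be the geometric mean of the $y_j$. Put $d_j=\log(y_j/\bar y)$ and $V=\sum_jd_j^2$, and note that $\sum_jd_j=0$.

Suppose that $V\le1$. We use $\sum_ju(B_j)y_j=1$, the bound $e^d\le1+d+d^2$ for $|d|\le1$, and (3):
$$\frac1{\bar y}=\sum_ju(B_j)e^{d_j}\le1+\sum_j\Big(u(B_j)-\frac1R\Big)d_j+\sum_ju(B_j)d_j^2\le1+\frac3R .$$
Then $\prod_jy_j=\bar y^R\ge e^{-3}$, contrary to the assumption. Hence $V>1$.

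The variable $W=\log\rho_4=\sum_k(d_{I'_k}-d_{J'_k})$ is a sum of $2R$ independent centered terms. Each has variance $V/R$ and fourth moment at most $V^2/R$. Therefore $\mathbb EW^2=2V$ and $\mathbb EW^4\le2V^2+3(2V)^2=14V^2$. By the Paley–Zygmund inequality,
$$\Pr(W^2\ge V)\ge\frac14\cdot\frac{4V^2}{14V^2}=\frac1{14}.$$
As $W$ is symmetric, $\Pr(W\le-1)\ge1/28$. ∎

## Appendix B. Proof of Lemma 8

(a) Put $s=1/z$ and $v=\eta s^\alpha$. We may assume $v\le1/10$, since otherwise the claim is trivial. The variable $W=\exp(s^\alpha-sZ)$ has mean $1$ and variance
$$e^{(2-2^\alpha)s^\alpha}-1\le e^{2v}-1\le2.5v .$$
If $|Z-z^\eta|>z$, then $|\log W|>1$, and so $|W-1|>1/2$. By Chebyshev's inequality, this has probability at most $10v$.

(b) Take $s=e^{z/(2\eta)}$, so that $s^\alpha=se^{-z/2}\ge s(1-z/2)$. Markov's inequality applied to $e^{-sZ}$ gives
$$\Pr(Z\le1-z)\le e^{s(1-z)-s^\alpha}\le e^{-sz/2}.$$

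(c) Let $z_0=\eta\log\frac1\eta\ge\eta$. For $z\ge z_0$ we have $|z^\eta-1|\le z$. This is clear for $z\ge1$, and for $z<1$ it follows from $1-z^\eta\le\eta\log\frac1z\le z_0$. By (a),
$$\Pr(|Z-1|>2z)\le10\eta z^{\eta-1}\qquad\text{for }z\ge z_0 .$$
Taking $z=\eta^{-4}$ proves the first claim. For $z\le\eta^{-4}$ we have $z^\eta\le e^{4/e}<5$, so
$$\mathbb E\min\{|Z-1|,2\eta^{-4}\}=2\int_0^{\eta^{-4}}\Pr(|Z-1|>2z)\,dz\le2z_0+100\eta\int_\eta^{\eta^{-4}}\frac{dz}z=502\,z_0 .$$
This proves the second claim. ∎
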